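# A Short Proof that Optimal Approximation over a Redundant Dictionary is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis, Mallat and Avellaneda showed that deciding whether a signal in dimension $N$ lies within $\epsilon$ of a combination of $M$ dictionary vectors is NP-complete, and that finding the best combination is NP-hard. Their dictionaries have $O(N^k)$ unit vectors, for any $k\ge1$, and $M$ lies between any two fixed fractions of $N$. We give a short proof of the full theorem, for rational data and for floating point data of polynomially growing word length. The dictionary consists of $2N-3$ explicit vectors and depends only on $N$. The signal is the list of integers of a subset sum problem, and the reduction rests on a count and a triangle inequality. A variant with a second fixed family of dictionaries covers constant word length and signals with entries 0 and 1.

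## 1 Introduction

A compact representation of a signal $f$ is obtained by choosing $M$ vectors from a family $\mathcal D$, together with coefficients, so as to make the error

$$\Big\|f-\sum_{i=1}^M\beta_i g_{\gamma_i}\Big\|$$

small. For an orthonormal basis it suffices to keep the $M$ largest coordinates of $f$. For redundant families, Davis, Mallat and Avellaneda [3, Theorem 2.1] proved that the best choice is NP-hard to find, even when the size of the family and the ratio of $M$ to the dimension $N$ are constrained.

The standard proof, given in [3] and by Natarajan [9], turns an instance of exact cover by 3-sets into a dictionary of indicator vectors. This treats the ratio $M/N=1/3$. To reach other ratios and smaller dictionaries, [3] attaches a second approximation problem in an orthogonal subspace, and refers to Davis's thesis for the details. Another short argument starts from the partition problem. It was used for $\ell^p$ minimization by Ge, Jiang and Ye [7] and for penalized regression, including the $\ell^0$ penalty, by Chen, Ge, Wang and Ye [2]. The input integers $a_j$ are placed in vectors $e_j\pm a_je_0$, and sparsity forces the choice of one vector from each pair. The norms of these vectors are irrational in general, and the effect of a small error depends on the size of the $a_j$.

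We keep the forced choice between two vectors, but we put the integers in the signal. This idea also has a precedent. Chandrasekaran, Kabadi and Murty [1] expressed subset sum as the degeneracy of a transportation problem, where the numbers appear only on the right-hand side, and Verhoeff [10] discusses the related NP-hard problem of settling debts with few transfers. Our dictionary is essentially the constraint matrix of a transportation problem with two sources, and the exact, error-free case of Lemma 2.1 is a form of the observation in [1]. Our contribution is to show that this matrix yields the whole theorem of [3] in one step. No dictionary has to be built from the instance, no rounding is needed, and no second approximation problem is attached.

Section 2 contains the complete proof. Section 3, which is not needed for it, shows that the same argument works with numbers of bounded length.

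## 2 Complexity of Optimal Approximation

Let $\mathcal H$ be an $N$-dimensional Hilbert space, with vectors given by their coordinates in an orthonormal basis $e_1,\dots,e_N$. A *dictionary* is a family of unit vectors that spans $\mathcal H$.

**Definition 2.1** *An $M$-term expansion over a dictionary $\mathcal D$ is a sum $\tilde f=\sum_{i=1}^M\beta_ig_{\gamma_i}$ with $g_{\gamma_i}\in\mathcal D$ and $\beta_i\in\mathbf C$. It is an **$(\epsilon,M)$-approximation** of $f\in\mathbf R^N$ if $\|\tilde f-f\|<\epsilon$. It is **$M$-optimal** if no $M$-term expansion is closer to $f$.*

We allow either of two conventions for numbers, applied to real and imaginary parts.

- In the *rational model*, the input numbers are fractions written in binary, and the coefficients are unrestricted.
- In the *floating point model*, used in [3], both inputs and coefficients have the form $c\,2^q$. The integers $c$ and $q$ are limited to a word length of $\Theta(N^m)$ bits, for a fixed $m>0$.

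The hard instances all use the dictionary

$$\mathcal D^*_N=\{e_1,\dots,e_N\}\cup\{u_1,\dots,u_{N-3}\},\qquad u_j=\tfrac12(e_j+h),\qquad h=e_{N-2}+e_{N-1}+e_N. \tag{1}$$

It spans $\mathcal H$ and has $2N-3$ elements. We give $h$ three coordinates only so that $u_j$ is an exact unit vector with entries $0$ and $\frac12$.

**Theorem 2.1** *Fix $k\ge1$ and $0<\alpha_1<\alpha_2<1$. Let $M=M(N)$ be any integer, computable in time polynomial in $N$, with $\alpha_1N\le M\le\alpha_2N$ for all large $N$. In either model, given $\epsilon>0$, a signal $f\in\mathbf R^N$ and a dictionary of $O(N^k)$ vectors, it is NP-complete to decide whether $f$ has an $(\epsilon,M)$-approximation, and NP-hard to find an $M$-optimal approximation. Both statements hold already for the dictionaries $\mathcal D^*_N$, integer signals and $\epsilon=1/N$.*

The proof applies equally when $M$ is supplied with the input, subject to the same bounds. The reduction then chooses $M=\lfloor\alpha N\rfloor$ for a fixed rational $\alpha\in(\alpha_1,\alpha_2)$.

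**Proof:** The decision problem is in NP. In the floating point model, the expansion is a certificate, and we compare its squared error with $\epsilon^2$ (see the note below). In the rational model, the list of $M$ vectors is a certificate. The best coefficients for these vectors solve the normal equations, and a consistent rational linear system can be solved in polynomial time [4].

For hardness we use the following problem, which is NP-complete [8], [6, problem SP13].

**Definition 2.2** *Given positive integers $a_1,\dots,a_n$ and $t$, the **subset sum** problem asks whether $\sum_{j\in S}a_j=t$ for some $S\subseteq\{1,\dots,n\}$.*

**Lemma 2.1** *Let $M\le N-3$, let $a_1,\dots,a_M,t$ be positive integers, and put*

$$f=a_1e_1+\dots+a_Me_M+t\,h. \tag{2}$$

*If a subset of the $a_j$ sums to $t$, then $f$ equals an $M$-term expansion over $\mathcal D^*_N$ with integer coefficients. Conversely, if $f$ has a $(1/N,M)$-approximation over $\mathcal D^*_N$, then a subset of the $a_j$ sums to $t$.*

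**Proof:** If $\sum_{j\in S}a_j=t$, then

$$f=\sum_{j\in S}2a_j\,u_j+\sum_{j\le M,\ j\notin S}a_j\,e_j. \tag{3}$$

Conversely, let $\tilde f=(x_1,\dots,x_N)$ be an $M$-term expansion with $\|\tilde f-f\|<1/N$. Each coordinate of $\tilde f$ is within $1/N$ of that of $f$, so $x_1,\dots,x_M$ are non-zero. For $j\le M$, only $e_j$ and $u_j$ have a non-zero $j$-th coordinate. These $M$ pairs are disjoint, so the expansion uses exactly one vector from each pair and nothing else.

Let $S$ be the set of $j$ for which it uses $u_j$. The $j$-th and $N$-th coordinates of $u_j$ are equal, so $x_N=\sum_{j\in S}x_j$. Therefore

$$\Big|t-\sum_{j\in S}a_j\Big|\le|t-x_N|+\sum_{j\in S}|x_j-a_j|<\frac{M+1}{N}<1. \tag{4}$$

The left side is an integer, so it is zero. □

Now take a subset sum instance $a_1,\dots,a_n,t$. Choose a power of two $N$ large enough that $n\le M(N)\le N-3$ and, in the floating point model, that $1/N$, $t+1$ and all $2a_j$ are representable. If the instance has $\ell\ge2$ bits, then $N=2^{r\lceil\log_2\ell\rceil}$ will do for a large integer constant $r$, because $M\ge\alpha_1N$, $N-M\ge(1-\alpha_2)N$ and $m>0$.

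Set $a_{n+1}=\dots=a_M=t+1$. These numbers are too large to belong to a solution, so the answer is unchanged. The dictionary (1) and the signal (2) can be written down in polynomial time. By Lemma 2.1, the answer is yes exactly when $f$ has a $(1/N,M)$-approximation. This proves NP-completeness.

The answer is also yes exactly when an $M$-optimal approximation of $f$ has error less than $1/N$. Finding one is therefore NP-hard. □

**Note:** Long exponents do not obstruct the comparison used for membership in NP. The quantity $\|\tilde f-f\|^2-\epsilon^2$ is a sum of polynomially many terms $c_i2^{q_i}$ with integer $c_i$. Take the least $b$ with $2^b>\sum_i|c_i|$, sort the exponents, and shorten to $b$ every longer gap between consecutive exponents. These gaps cut the sum into blocks. The highest non-zero block outweighs all lower terms, both before and after the change, so the sign is preserved. After a common shift the exponents are polynomially bounded, and the sum can be evaluated exactly.

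The constant in $O(N)$ plays no role. The expansion (3) only uses vectors $u_j$ with $j\le n$, and deleting vectors cannot create an approximation. For any fixed rational $\delta\in(0,1)$, we may thus take $N^\delta\ge n$ and keep only the $u_j$ with $j\le N^\delta$. The theorem therefore also holds for dictionaries of at most $N+N^\delta$ vectors.

## 3 Bounded Precision

Subset sum is hard only for long integers, whereas the exact cover reduction of [3] does not need long numbers. We show that this feature can be kept, still with a dictionary that depends only on the dimension. It suffices to let the three coordinates of $h$ vary.

**Theorem 3.1** *Let $M(N)$ be as in Theorem 2.1. There are an integer $K$ and, in each dimension $N=Kq^3$ with $q\ge3$, an explicit dictionary of at most $2N$ vectors with entries in $\{0,\frac12,1\}$, with the following property. Over these dictionaries, for signals $f\in\{0,1\}^N$, deciding whether a $(\frac12,M)$-approximation exists is NP-complete, and finding an $M$-optimal approximation is NP-hard. This holds in both models, and also for any constant word length that represents $0,\frac12,1$ and $2$.*

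**Proof:** Membership in NP is checked as before. We reduce from exact cover by 3-sets, which is NP-complete [6, problem SP2]. Given a collection $\mathcal C$ of three-element subsets of $X=\{1,\dots,q\}$, it asks whether some subcollection partitions $X$.

Fix $K$ so that $M\ge q^3$ and $N-M\ge q^3$ whenever $N=Kq^3$. Write $v_x=e_{N-q+x}$ for $x\in X$, and list all three-element subsets of $X$ as $T_1,\dots,T_p$. The dictionary consists of $e_1,\dots,e_N$ and the unit vectors

$$u_j=\tfrac12\Big(e_j+\sum_{x\in T_j}v_x\Big),\qquad 1\le j\le p.$$

Let $J$ consist of the indices $j\le p$ with $T_j\in\mathcal C$, together with $p+1,\dots,p+M-|\mathcal C|$. Since $p+q\le q^3$, the set $J$ has $M$ elements, all at most $N-q$. Put

$$f=\sum_{j\in J}e_j+\sum_{x\in X}v_x.$$

If $\{T_j\}_{j\in S}\subseteq\mathcal C$ partitions $X$, then $f=\sum_{j\in S}2u_j+\sum_{j\in J\setminus S}e_j$, an exact $M$-term expansion.

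Conversely, suppose that an $M$-term expansion satisfies $\|\tilde f-f\|<\frac12$. Its $M$ coordinates indexed by $J$ are non-zero, and no dictionary vector contributes to two of them. Hence it uses exactly one vector for each $j\in J$, either $e_j$ or $u_j$, and nothing else. Let $S$ be the set of $j$ for which it uses $u_j$. Then $T_j\in\mathcal C$ for all $j\in S$.

Fix $x\in X$, and let $d$ be the number of $j\in S$ with $x\in T_j$. The vector

$$w=v_x-\sum_{j\in S,\ x\in T_j}e_j$$

is orthogonal to every vector used in $\tilde f$. By the Cauchy–Schwarz inequality,

$$|1-d|=|\langle f-\tilde f,w\rangle|<\tfrac12\sqrt{1+d}.$$

The only non-negative integer satisfying this inequality is $d=1$. Thus $\{T_j\}_{j\in S}$ partitions $X$. As before, comparing the error of an $M$-optimal approximation with $\frac12$ also decides the instance. □

## 4 Conclusion

The theorem of Davis, Mallat and Avellaneda follows from one elementary lemma about the dictionary (1). An accurate $M$-term expansion of the signal (2) must choose between $e_j$ and $u_j$ for each $j\le M$, and its last coordinate then tests a subset sum. The constraints on the dictionary size and on $M/N$ are met simply by lengthening the list of integers.

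It is remarked in [3] that the original theorem leaves open the difficulty of any particular dictionary. The proofs above give two explicit families for which the problem is hard with only the signal varying: one for long integer signals, and one for signals with entries 0 and 1.

## References

[1] R. Chandrasekaran, S. N. Kabadi, and K. G. Murty, "Some NP-complete problems in linear programming," *Operations Research Letters*, Vol. 1, No. 3, 101-104, 1982.

[2] X. Chen, D. Ge, Z. Wang, and Y. Ye, "Complexity of unconstrained $L_2$-$L_p$ minimization," *Mathematical Programming*, Vol. 143, 371-383, 2014. See Theorem 3 of arXiv:1105.0638.

[3] G. Davis, S. Mallat, and M. Avellaneda, "Adaptive Nonlinear Approximations," Courant Institute, New York University. Journal version: "Adaptive greedy approximations," *Constructive Approximation*, Vol. 13, 57-98, 1997.

[4] J. Edmonds, "Systems of distinct representatives and linear algebra," *Journal of Research of the National Bureau of Standards*, Vol. 71B, 241-245, 1967.

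[5] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, 2013. Section 2.3 gives a textbook account of the exact cover proof.

[6] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, New York, 1979.

[7] D. Ge, X. Jiang, and Y. Ye, "A note on the complexity of $L_p$ minimization," *Mathematical Programming*, Vol. 129, 285-299, 2011.

[8] R. M. Karp, "Reducibility among combinatorial problems," *Complexity of Computer Computations*, Plenum, New York, 85-103, 1972.

[9] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM Journal on Computing*, Vol. 24, 227-234, 1995.

[10] T. Verhoeff, "Settling multiple debts efficiently: an invitation to computing science," *Informatics in Education*, Vol. 3, No. 1, 105-126, 2004.
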